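\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}_2}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LPN}{\operatorname{LPN}}

\title{Learning Boolean functions with sparse spectra is as hard as\\ learning parities with constant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon and Peterson asked for a $\poly(n,k)$-time algorithm that learns the sign of a $k$-sparse polynomial on $n$ bits from a sample.
We show that such an algorithm would learn parities with a constant rate of noise (LPN) in polynomial time.
This holds even if the inputs are uniform, the labels are noiseless, and the Boolean function itself has only $k$ nonzero Fourier coefficients.
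For functions close to a parity, the two problems are equivalent.
The proof rests on an unconditional theorem: for every small $\eta$, the uniform distribution on $N$ bits is exactly a mixture of affine images of Bernoulli$(\eta)$ noise, on which a fixed balanced function is constant up to error $\eta^{\Omega(N)}$.
This exponent is optimal.
The same theorem bases the hardness of learning juntas, decision trees and DNF under the uniform distribution on sparse parities with constant noise.
It also turns constant-noise LPN into a weak pseudorandom function that is a majority of $2^{O((\log\log n)^4)}$ parities.
\end{abstract}

\section{Introduction}

Sparse Fourier transforms recover a signal of length $2^n$ with $k$ active frequencies in time polynomial in $n$ and $k$~\cite{GL,KM,LBPR}.
Related methods learn any majority of $k$ parities~\cite{Jackson}.
These algorithms choose where to evaluate the signal, which a classifier working from data cannot do.
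Random evaluations carry enough information: $O(nk\log k)$ of them determine a Boolean function with $k$ nonzero Fourier coefficients~\cite{HR}, and Mixon and Peterson~\cite{MP} showed that the signs of $k$-sparse polynomials have VC dimension $O(nk)$.
Mixon and Peterson proposed the latter class as a model for classification, and their main open problem is to learn it from a sample in $\poly(n,k)$ time.

The natural suspect for an obstruction is learning parities with noise (LPN), for which the best known algorithm takes time $2^{O(n/\log n)}$ at any constant noise rate~\cite{BKW}.
Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP} showed that algorithms for LPN find large Fourier coefficients from random examples, and hence learn juntas and DNF formulas.
A converse has to produce exact labels from noisy ones while keeping the inputs uniform.
Blum, Furst, Kearns and Lipton~\cite{BFKL} proposed noisy parities and noiseless juntas as two separate hard problems.
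Later hardness results for juntas and DNF allow the reduction to design the input distribution~\cite{ABW,DV}.
The closest is due to Vardi~\cite{Vardi}, who assumes subexponential hardness of learning with errors, and whose distribution-free lower bounds include signs of sparse polynomials.

Cryptographers have met the same difficulty.
The errors in lattice problems can be removed by rounding~\cite{BPR}, but a bit cannot be rounded.
Akavia et al.~\cite{ABGKR} and Boyle et al.~\cite{BCGIKS} proposed weak pseudorandom functions that apply a constant-depth circuit to secret parities, with conjectured security.
Ding, Jain and Komargodski~\cite{DJK} obtained one from standard LPN in the much larger class $\mathsf{NC}^1$.

This paper reduces constant-noise LPN to learning exactly sparse Boolean functions from noiseless uniform examples.
Section~2 explains what such a reduction requires, namely a certain decomposition of the uniform distribution.
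Section~3 constructs the decomposition and shows that its accuracy is optimal.
Section~4 proves the equivalence with LPN, which answers the question of Mixon and Peterson in the negative under the standard LPN assumption.
Section~5 treats juntas and pseudorandom functions, and Section~6 collects the questions that remain.

\section{Background}

We identify $\{\pm1\}^n$ with $\Z^n$ and write $|x|$ for Hamming weight.
The \textbf{parities} are the functions $\chi_s(x):=(-1)^{\langle s,x\rangle}$, and every $f\colon\Z^n\to\mathbb{R}$ expands as $\sum_s\hat f(s)\chi_s$.
The \textbf{risk} $R(h,f)$ is the probability that $h(x)\neq f(x)$ for uniform $x$.

\begin{definition}
Let $C_{n,k}$ consist of the functions $\Z^n\to\{\pm1\}$ that are signs of real linear combinations of $k$ parities.
Let $B_{n,k}\subseteq C_{n,k}$ consist of the functions $\Z^n\to\{\pm1\}$ with at most $k$ nonzero Fourier coefficients.
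Let $C_{n,k}(\epsilon)$ and $B_{n,k}(\epsilon)$ consist of those members $f$ with $R(\chi_s,f)\leq\epsilon$ for some $s$.
\end{definition}

A \textbf{learner} for a class receives independent examples $(x,f(x))$ with $x$ uniform.
For every $f$ in the class, it outputs with probability $\geq2/3$ a circuit $h$ with $R(h,f)\leq1/4$.
The circuit need not belong to the class.
The learner is \textbf{efficient} if it runs in $\poly(n,k)$ time.

\begin{definition}
For rational $\eta\in(0,1/2)$, an $\LPN_\eta$ \textbf{sample} with secret $s\in\Z^n$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and the independent bit $e$ equals $1$ with probability $\eta$.
An algorithm \textbf{solves} $\LPN_\eta$ if it recovers every $s$ from independent samples with probability $\geq2/3$.
The \textbf{LPN assumption} says that this is impossible in $\poly(n)$ time for each fixed $\eta$.
\end{definition}

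We use Hoeffding's inequality in the following form: a sum of at most $r$ independent bits exceeds its mean by $\sigma r$ with probability $\leq\exp(-2\sigma^2r)$, and likewise for falling short.
We also need the following:

\begin{theorem}[Goldreich and Levin~\cite{GL}]
\label{thm.GL}
Given a circuit $h\colon\Z^n\to\{\pm1\}$, one can compute in polynomial time a list which, with probability $\geq0.99$, contains every $s$ with $|\hat h(s)|\geq1/4$.
\end{theorem}

Adding LPN samples together adds their noise bits.
We can therefore apply any invertible affine map to a vector of noise bits without knowing it.
Golowich, Moitra and Rohatgi~\cite{GMR}, following Applebaum et al.~\cite{ACPS}, used this to give the noise weak dependencies.
We will use it to make one function of the noise almost deterministic.
Let $\beta_\eta$ denote the distribution of independent bits that each equal $1$ with probability $\eta$.

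\begin{definition}
An $(\eta,\delta)$-\textbf{simulator} for $g\colon\Z^N\to\{\pm1\}$ is a random pair $(A,y)$, consisting of an affine bijection $A$ of $\Z^N$ and a label $y\in\{\pm1\}$, with the following property.
If $e\sim\beta_\eta$ is independent of $(A,y)$, then $A(e)$ is exactly uniform and $\Pr(g(A(e))\neq y)\leq\delta$.
\end{definition}

Given $g$ and $s\in\Z^n$, put $\tilde s:=(s,1)$ and define
\begin{equation}
\label{eq.fs}
f_s(Y):=g(Y\tilde s)\qquad\forall Y\in\Z^{N\times(n+1)}.
\end{equation}
Each parity of $Y\tilde s$ is a parity of $Y$, so $f_s$ has at most $2^N$ nonzero Fourier coefficients.

\begin{proposition}
\label{prop.convert}
One draw from an $(\eta,\delta)$-simulator converts $N$ samples of $\LPN_\eta$ with unknown secret $s$ into a pair $(Y,y)$ such that $Y$ is uniform and $\Pr(y\neq f_s(Y))\leq\delta$.
\end{proposition}

\begin{proof}
Make the samples the rows of a matrix $X$.
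Then $e:=X\tilde s$ has distribution $\beta_\eta$, and the first $n$ columns of $X$ are uniform and independent of $e$.
Write $A(e)=Be+b$, and obtain $Y$ from $BX$ by adding $b$ to the last column.
Since $B$ is invertible, the first $n$ columns of $Y$ are uniform and independent of $(A,y,e)$.
Moreover, $Y\tilde s=A(e)$.
Both claims follow.
\end{proof}

For this to be useful, we ask three things of $g$:
\begin{itemize}
\item\textbf{Accurate.}
An efficient learner may read $2^{CN}$ examples for a large constant $C$, and one wrong label may ruin it.
So $\delta$ must be far smaller than the mass $2^{-N}$ of a single point.
\item\textbf{Tolerant.}
The rate $\eta$ must not depend on $N$, so each example has to absorb about $\eta N$ errors.
\item\textbf{Revealing.}
An approximation of $f_s$ must give away $s$.
\end{itemize}

\section{Decomposing the uniform distribution}

Fix $\epsilon>0$ and put $\sigma:=1/100$.
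Take an even integer $K\geq32/\sigma^2$ with $\sum_{i\geq1}4\exp(-\sigma^2K^i)\leq\epsilon$.
Let $r_i:=K^i$ and $N_j:=1+2\sum_{i=1}^jr_i$, so that $2r_j\leq N_j\leq3r_j$ for $j\geq1$.
We write a point of $\Z^{N_j}$ as
\[
z=(z_0,v_1^+,v_1^-,\ldots,v_j^+,v_j^-),\qquad z_0\in\Z,\quad v_i^\pm\in\Z^{r_i}.
\]
Block $0$ is the bit $z_0$, and block $i$ is the pair $(v_i^+,v_i^-)$.
Call a string $v\in\Z^r$ \textbf{tilted} if $||v|-r/2|\geq3\sigma r$, and define
\begin{equation}
\label{eq.g}
g_j(z):=\operatorname{sign}\bigg((-1)^{z_0}+\sum_{i=1}^j2^i\Big(1_{\{v_i^+\text{ tilted}\}}-1_{\{v_i^-\text{ tilted}\}}\Big)\bigg).
\end{equation}
In words, each block votes $+1$, votes $-1$ or abstains, and the highest block that votes decides.
Flipping $z_0$ and swapping every pair negates $g_j$, so $g_j$ is balanced.
By Hoeffding's inequality,
\begin{equation}
\label{eq.close}
\Pr\big(g_j(z)\neq(-1)^{z_0}\big)\leq\epsilon.
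\end{equation}

\begin{theorem}
\label{thm.sim}
There exists $c=c(K)>0$ such that for every rational $\eta\in(0,c]$ and every $j\geq1$, the function $g_j$ has an $(\eta,\eta^{cN_j})$-simulator.
It can be sampled in expected time $O(2^{C_0N_j})$, where $C_0$ is absolute and the implied constant depends on $K$ and $\eta$.
\end{theorem}

The proof adds one block at a time.
The new block watches the noise in the older ones, and it outvotes them when that noise is heavy.
This accounts for all but an exponentially small part of the uniform distribution.
We supply the missing part one point at a time, and then remove the small excess that this creates.
Both the watching and the removal distort the distribution of the noise, so we first determine which distortions are affordable.

A \textbf{measure} on $\Z^N$ is a nonnegative function, and $\|\cdot\|$ denotes total mass.
For $a\in(0,1/2)^N$, let $\beta_a$ be the product distribution with rates $a_i$.
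A measure is $a$-\textbf{smooth} if it is a nonnegative combination of translates of $\beta_a$.

\begin{lemma}
\label{lem.smooth}
Let $\lambda$ be $a$-smooth.
\begin{itemize}
\item[(a)]
If $\phi(e)=\prod_i\phi_i(e_i)$ with $\phi_i>0$ and $\max\phi_i\leq\Lambda_i\min\phi_i$, then $\phi\lambda$ is smooth with rates $a_i/\Lambda_i$.
In particular, lowering rates preserves smoothness.
\item[(b)]
If $0<b_i<a_i$ for all $i$, and $\phi$ is any function with $\|\phi-1\|_\infty\leq\prod_i\frac{a_i-b_i}{a_i+b_i}$, then $\phi\lambda$ is $b$-smooth.
\end{itemize}
\end{lemma}

\begin{proof}
By linearity and translation, we may take $\lambda=\beta_a$.

(a) After normalization, $\phi\beta_a$ is a product distribution whose $i$th factor gives each value probability $\geq a_i/\Lambda_i$.
Such a factor is a mixture of the two translates of $\beta_{a_i/\Lambda_i}$.

(b) The convolution inverse of $\beta_b$ is $\Delta:=\bigotimes_i(1-2b_i)^{-1}(1-b_i,-b_i)$.
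Up to the factor $(1-2b_i)^{-1}$, the $i$th tensor factors of $\Delta*\beta_a$ and $|\Delta|*\beta_a$ are
\[
(1-a_i-b_i,\ a_i-b_i)\qquad\text{and}\qquad(1-a_i-b_i+2a_ib_i,\ a_i+b_i-2a_ib_i).
\]
Since $1-a_i\geq a_i$, the first is entrywise at least $\frac{a_i-b_i}{a_i+b_i}$ times the second.
Therefore
\[
\pi:=\Delta*(\phi\beta_a)\geq\Delta*\beta_a-\|\phi-1\|_\infty\,|\Delta|*\beta_a\geq0,
\]
and $\phi\beta_a=\pi*\beta_b$.
\end{proof}

Next, fix a rational $\rho\in(0,1/2)$ with $3KH(\rho)\leq\sigma^2$, where $H$ is binary entropy in nats.
Since $\rho\leq H(\rho)$ and $N_{j+1}\leq3Kr_j$, we have
\begin{equation}
\label{eq.rho}
\rho N_1<1,\qquad\rho N_{j+1}\leq\sigma r_j,\qquad\#\{e\in\Z^{N_{j+1}}:|e|\leq\rho N_{j+1}\}\leq\exp(\sigma^2r_j).
\end{equation}
Take an integer $D$ with $K^D\geq8/\rho$, and put $T:=\lceil24K/\rho^2\rceil$.
At stage $j$, the \textbf{age} of block $i$ is $j-i$.
The following matrix detects heavy noise while reading each recent bit a bounded number of times and ignoring the old bits.

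\begin{lemma}
\label{lem.matrix}
Let $j\geq1$, $m=N_j$ and $r=r_{j+1}$.
There exists $M\in\Z^{r\times m}$ with at most $T$ ones in each row and column, and with zero columns on the blocks of age $\geq D$, such that $|Me|\geq r/3$ whenever $|e|>\rho m$.
\end{lemma}

\begin{proof}
Let the entries independently equal $1$ with probability $p:=\min\{1/2,3/(\rho m)\}$.
If $|e|>\rho m/2$, then the bits of $Me$ are independent, and each equals $1$ with probability $(1-(1-2p)^{|e|})/2\geq0.45$.
Hence $|Me|\geq0.4r$ for all such $e$, except with probability $2^m\exp(-r/200)\leq1/4$.
By Markov's inequality, $M$ has at most $12r/\rho$ ones, except with probability $1/4$.

Suppose both events hold.
At most $12r/(\rho T)\leq\min\{\rho m/4,r/15\}$ columns have more than $T$ ones, and the same goes for rows.
The blocks of age $\geq D$ have at most $3K^{-D}r_j\leq\rho m/4$ coordinates.
Set all of these columns and rows to zero.
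This hides at most $\rho m/2$ bits of $e$ and erases at most $r/15$ bits of $Me$, and $0.4-1/15=1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sim}]
Take an integer $\Lambda_0\geq\big(\frac{1+3^{-1/T}}{1-3^{-1/T}}\big)^T$, put $\Lambda:=(2K+1)\Lambda_0$, and define decreasing rates
\[
\eta_d:=(1+2^{-d})\Lambda^{\max\{D-d,0\}}\eta\quad(d\geq-1),\qquad\alpha:=\eta_{-1}.
\]
Every $\eta_d$ exceeds $\eta$, and $\alpha$ is a constant multiple of $\eta$.
We may therefore choose $c\leq\rho/2$ so that $\eta\leq c$ implies
\begin{equation}
\label{eq.alpha}
\alpha\leq\frac1{2K},\qquad4\alpha^{\sigma/T}\leq\exp(-\sigma^2),\qquad4\alpha^\rho\leq\eta^{\rho/2}.
\end{equation}

A \textbf{chart} at stage $j$ is a pair $(A,y)$, with $A$ an affine bijection of $\Z^{N_j}$, such that $g_j(A(e))=y$ whenever $|e|\leq\rho N_j$.
Let $U$ denote the uniform distribution.
We construct finitely many charts $(A_t,y_t)$ and measures $\lambda_t$ such that
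\begin{itemize}
\item[(I)] $\sum_t\lambda_t\circ A_t^{-1}=U$;
\item[(II)] $\sum_t\lambda_t\leq j\beta_\alpha$;
\item[(III)] each $\lambda_t$ is smooth with rate $\eta_d$ on the block of age $d$.
\end{itemize}

These properties give the simulator.
By (III), we can write $\lambda_t=\pi_t*\beta_\eta$ with $\pi_t\geq0$, and $\sum_t\|\pi_t\|=1$ by (I).
Draw $(t,u)$ with probability $\pi_t(u)$, and output the map $e\mapsto A_t(u+e)$ with the label $y_t$.
For $e\sim\beta_\eta$, the pair $(t,u+e)$ is distributed according to the measures $\lambda_t$.
So $A_t(u+e)$ is uniform by (I).
By (II) and \eqref{eq.alpha}, the label is wrong with probability at most
\[
\Pr(|u+e|>\rho N_j)\leq j\,2^{N_j}\alpha^{\rho N_j}\leq(4\alpha^\rho)^{N_j}\leq\eta^{cN_j}.
\]

For $j=1$, take the maps $e\mapsto x+e$ with labels $g_1(x)$ and measures $2^{-N_1}\beta_\alpha$.
These are charts because $\rho N_1<1$.
Now suppose stage $j$ is complete.
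Write $m:=N_j$, $r:=r_{j+1}$ and $N:=N_{j+1}$, and note that $\sigma^2r\geq32r_j$.
Ages refer to stage $j$, and the new block has age $-1$.

\medskip\noindent\textbf{Step 1: Watching the old noise.}
Take $M$ from Lemma~\ref{lem.matrix}.
For $\tau\in\{0,1,*\}^r$, let $w_\tau(e)\in\Z^r$ have $l$th bit $(Me)_l$ if $\tau_l=*$, and $\tau_l$ otherwise.
This is an affine function of $e\in\Z^m$.
For a bit $b$, set $q(*,b)=q(b,b)=1/4$ and $q(1-b,b)=1/2$, and let
\[
q_\tau(e):=\prod_{l=1}^rq\big(\tau_l,(Me)_l\big).
\]
For each fixed $e$, this is a probability distribution over $\tau$ under which $w_\tau(e)$ is uniform.

Consider an old chart $(A,y)$ with measure $\lambda$, together with any $\tau$ and any $u\in\Z^r$.
Define an affine bijection $A'(e,e^+,e^-):=(A(e),v^+,v^-)$ and a measure $\lambda'$ by
\[
v^y:=w_\tau(e)+e^y,\qquad v^{-y}:=u+e^{-y},\qquad
\lambda'(e,e^+,e^-):=2^{-r}q_\tau(e)\lambda(e)\beta_\alpha(e^+,e^-).
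\]
Summing over all choices gives
\begin{equation}
\label{eq.bulk}
\sum\lambda'\circ A'^{-1}=U,\qquad\sum\lambda'\leq j\beta_\alpha.
\end{equation}

We claim that each $\lambda'$ is smooth with the following rate on the block of age $d$:
\begin{equation}
\label{eq.rates}
a_d:=\begin{cases}\eta_d/\Lambda_0&\text{if }-1\leq d<D,\\ \eta_d&\text{if }d\geq D.\end{cases}
\end{equation}
Indeed, each nonconstant factor of $q_\tau$ is proportional to $1\pm\frac13\prod_{i\in S}(-1)^{e_i}$, where $S$ is the support of a row of $M$.
This equals the average of
\[
\prod_{i\in S}\Big(1+3^{-1/|S|}\zeta_i(-1)^{e_i}\Big)
\]
over the signs $\zeta\in\{\pm1\}^S$ with $\prod_i\zeta_i=\pm1$.
We have $|S|\leq T$, each coordinate lies in at most $T$ rows, and coordinates of age $\geq D$ lie in none.
The claim now follows from Lemma~\ref{lem.smooth}(a).

\medskip\noindent\textbf{Step 2: Keeping the charts.}
Call $(\tau,u)$ \textbf{good} if
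\begin{itemize}
\item[(i)] $\tau$ has at least $(1/2-\sigma)r$ entries equal to $1$;
\item[(ii)] for every $e'\in\Z^m$ with $|e'|>\rho m$, at least $r/16$ indices $l$ have $\tau_l=*$ and $(Me')_l=1$;
\item[(iii)] $||u|-r/2|\leq\sigma r$.
\end{itemize}
In this case $(A',y)$ is a chart.
To see this, let $(e,e^+,e^-)$ have weight $\leq\rho N\leq\sigma r$.
By (iii), $v^{-y}$ is not tilted, so the new block votes $y$ or abstains.
If $|e|\leq\rho m$, then $g_j(A(e))=y$, and the outcome is $y$ either way.
Otherwise, (i) and (ii) give $|v^y|\geq(1/2+1/16-2\sigma)r$, so $v^y$ is tilted and the new block votes $y$.

Discard the other pairs, and let $\xi$ be the sum of $\lambda'\circ A'^{-1}$ over the discarded terms.
To bound $\|\xi\|$, regard all of the $\lambda'$ together as a probability distribution on the old chart, $\tau$, $u$ and the noise.
Condition (iii) fails with probability $\leq2\exp(-2\sigma^2r)$.
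The events $\tau_l=*$ are independent with probability $1/4$, so each count in (ii) has mean $\geq r/12>r/16+\sigma r$.
Thus (ii) fails with probability $\leq2^m\exp(-2\sigma^2r)$.
Given any $e$ with $|Me|\leq\sigma r$, the count in (i) has mean $\geq(1/2-\sigma/4)r$, so (i) fails with probability $\leq\exp(-\sigma^2r)$.
Finally, $|Me|>\sigma r$ forces $|e|>\sigma r/T$.
By (II) and \eqref{eq.alpha}, this has probability $\leq j2^m\alpha^{\sigma r/T}\leq\exp(-\sigma^2r)$.
Altogether,
\begin{equation}
\label{eq.xi}
\|\xi\|\leq(2^m+4)\exp(-\sigma^2r)\leq\exp(-16r_j).
\end{equation}

\medskip\noindent\textbf{Step 3: Supplying the missing mass.}
We show that every point $x\in\Z^N$ is the center of many charts.
Put $y:=g_{j+1}(x)$, and choose a set $F$ of $r_j/2$ positions in the string $v_j^y$ on which $x$ is constant.
Identify $\Z^{F^c}$ with the field $\mathbb{F}$ of order $2^{N-|F|}$, and fix a linear injection $\iota\colon\Z^F\to\mathbb{F}$.
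For $a,b\in\mathbb{F}$, define
\[
A_{x,a,b}(e):=x+\big(e_F,\ a\,e_{F^c}+b\,\iota(e_F)\big).
\]
This is a bijection when $a\neq0$, and it sends $0$ to $x$.
For fixed $e\neq0$ and uniform $(a,b)$, the coordinates of $A_{x,a,b}(e)$ outside $F$ are uniform.

Suppose $0<|e|\leq\rho N$.
In $A_{x,a,b}(e)$, the three strings $v_{j+1}^+$, $v_{j+1}^-$ and $v_j^{-y}$ are uniform.
Half of $v_j^y$ is uniform, and by \eqref{eq.rho}, the other half is constant apart from at most $\sigma r_j$ positions.
Except with probability $7\exp(-2\sigma^2r_j)$, the string $v_j^y$ is therefore tilted and the other three are not, in which case $g_{j+1}(A_{x,a,b}(e))=y$.
By \eqref{eq.rho} and a union bound, $(A_{x,a,b},y)$ fails to be a chart with probability at most
\[
7\exp(-\sigma^2r_j)+1/|\mathbb{F}|\leq1/2.
\]

Let $G_x$ be the set of pairs $(a,b)$ that give charts.
For every $x$ and every $(a,b)\in G_x$, add this chart with the measure
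\[
\frac{\xi(x)}{|G_x|}(1-\alpha)^{-N}\beta_\alpha.
\]
These measures are smooth with the rates \eqref{eq.rates}.
Since $(1-\alpha)^{-N}\leq\exp(3r_j)$, their sum is at most $\beta_\alpha$ by \eqref{eq.xi}.
The noise vector $e=0$ contributes exactly $\xi$ to the sum of their images.
Let $\omega$ be the contribution of all other noise vectors.
If $e\neq0$ and $(a,b)$ is uniform in $G_x$, then the distribution of $A_{x,a,b}(e)$ is pointwise at most $2^{|F|+1}U$.
Hence
\begin{equation}
\label{eq.omega}
\omega\leq2^{r_j/2+1}(1-\alpha)^{-N}\|\xi\|\,U\leq\exp(-12r_j)\,U.
\end{equation}

\medskip\noindent\textbf{Step 4: Removing the excess.}
By \eqref{eq.bulk}, the measures from Steps 2 and 3 sum to at most $(j+1)\beta_\alpha$, and their images sum to $U+\omega$.
Put $\phi:=U/(U+\omega)$.
On each chart $(A,y)$, replace the measure $\lambda$ by $(\phi\circ A)\lambda$.
Then (I) holds exactly, and (II) holds since $\phi\leq1$.

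For (III), we apply Lemma~\ref{lem.smooth}(b) to lower the rates from $a_d$ to $\eta_{d+1}$.
The ratio $(a_d+\eta_{d+1})/(a_d-\eta_{d+1})$ is at most $1+1/K$ for $d<D$, because there $a_d\geq(2K+1)\eta_{d+1}$.
For $d\geq D$, it is at most $2^{d+3}$, and the block of age $d$ has at most $2K^{-d}r_j$ coordinates.
The logarithm of the product of these ratios over all coordinates is thus at most
\[
\frac NK+\sum_{d\geq0}2(d+3)K^{-d}r_j\leq12r_j.
\]
By \eqref{eq.omega}, $\|\phi-1\|_\infty\leq\exp(-12r_j)$, so the lemma applies.
This completes the induction.

\medskip\noindent\textbf{Running time.}
A random trial produces $M$ with probability $\geq1/2$, and it can be checked in time $2^{O(N)}$.
Each stage multiplies the number of charts by at most $6^r$ and adds at most $2^{3N}$ more.
All measures are rational, and the bit length of a common denominator grows by a factor of $2^{O(N)}$ per stage.
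Since $\sum_{i\leq j}N_i\leq2N_j$, we can tabulate every $\lambda_t$ exactly, and then every $\pi_t$ by deconvolution, within the stated time.
\end{proof}

The function $g_j$ has at most $k=2^{N_j}$ nonzero Fourier coefficients, so its error is at most $\eta^{c\log_2k}$.
Apart from the value of $c$, no sparse function does better.
The reason is the one behind the linearization attack of Arora and Ge~\cite{AG}:

\begin{proposition}
\label{prop.tight}
If $k\geq2$ and a nonconstant $g\in B_{N,k}$ has an $(\eta,\delta)$-simulator, then $\delta\geq\eta^{\log_2k}$.
\end{proposition}

\begin{proof}
As a polynomial over $\Z$, a member of $B_{N,k}$ has degree at most $\log_2k$~\cite{BC}.
For any $(A,y)$, the indicator of $g(A(e))\neq y$ is therefore a nonzero polynomial of degree $d\leq\log_2k$.
Pick a monomial of degree $d$ that appears in it.
However the other variables are set, some assignment to these $d$ variables makes the polynomial nonzero, and this assignment has probability $\geq\eta^d$.
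\end{proof}

\section{Equivalence with noisy parities}

We can now prove the main result.

\begin{theorem}
\label{thm.main}
The following are equivalent:
\begin{itemize}
\item[(a)] For some constant $\eta>0$, $\LPN_\eta$ can be solved in polynomial time.
\item[(b)] For some constant $\epsilon>0$, $C_{n,k}(\epsilon)$ has an efficient learner.
\item[(c)] For some constant $\epsilon>0$, $B_{n,k}(\epsilon)$ has an efficient learner.
\end{itemize}
In particular, under the LPN assumption, neither $B_{n,k}$ nor $C_{n,k}$ has an efficient learner.
\end{theorem}

\begin{proof}
Clearly (b) implies (c).

(c)$\Rightarrow$(a).
We may assume that $\epsilon\leq1/8$ and that the learner halts within $(nk)^C$ steps.
Apply Theorem~\ref{thm.sim} with this $\epsilon$, and fix a rational $\eta\leq c$ with $\eta^c\leq2^{-3C-4}$.
Given an instance of $\LPN_\eta$ in dimension $n$, let $N=N_j$ be minimal with $N\geq\log_2(n+1)$.
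Then $N=O(\log n)$, so the simulator runs in polynomial time.

Define $f_s$ by \eqref{eq.fs} with $g=g_j$.
It has $N(n+1)\leq4^N$ variables and at most $2^N$ nonzero Fourier coefficients.
By \eqref{eq.close}, it is within $\epsilon$ of the parity $\chi(Y):=(-1)^{\langle Y_0,\tilde s\rangle}$, where $Y_0$ is the first row of $Y$.
The learner thus applies to $f_s$, and it reads at most $2^{3CN}$ examples.
Generate them using Proposition~\ref{prop.convert}.
The inputs are independent and uniform, and all labels are correct except with probability $2^{3CN}\eta^{cN}\leq1/16$.

If the learner succeeds, then its output satisfies $R(h,\chi)\leq3/8$.
So $\chi$ has coefficient $\geq1/4$ in $h$, and Theorem~\ref{thm.GL} gives a list of candidates for $s$.
The list contains $s$ with probability $>1/2$.
Repeat twice, and test the candidates on fresh samples.
The secret satisfies a sample with probability $1-\eta$, and every other vector does so with probability $1/2$.

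(a)$\Rightarrow$(b).
This direction is the random projection argument of Feldman et al.~\cite{FGKP}, which we include for completeness.
Suppose the algorithm for $\LPN_\eta$ uses $\ell$ samples, and put $\epsilon:=\min\{\eta,1/8\}$.
Let $R(\chi_s,f)=\eta'\leq\epsilon$.
Take $d$ minimal with $2^{d/2}\geq20\ell$, and draw $Q\in\Z^{d\times n}$ and $w\in\Z^d$ uniformly.
Replace each example $(x,f(x))$ by
\[
\big(x+Q^\top p,\ (-1)^{\langle p,w\rangle}f(x)\big),
\]
using a fresh uniform $p\in\Z^d$.
The new input is uniform, and the conditional mean of the new label is $\sum_{a:Qa=w}\hat f(a)\chi_a$.

The events $Qa=w$ are pairwise independent with probability $2^{-d}$.
By Parseval's identity and Markov's inequality, with probability $\geq2^{-d-1}$, the term $a=s$ survives and the other surviving coefficients have sum of squares $\leq2^{1-d}$.
Each new example is then within total variation distance $1/(20\ell)$ of an $\LPN_{\eta'}$ sample.
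Flip the labels independently with a probability taken from a grid of spacing $1/(20\ell)$.
For one grid point, the resulting noise rate is within $1/(20\ell)$ of $\eta$, and the algorithm returns $s$ with probability $\geq2/3-1/10$.
Polynomially many trials therefore produce a list containing $s$.
Fresh examples identify it, since every other parity has risk $\geq1/2-\epsilon$.
\end{proof}

Under the LPN assumption, this settles two problems of Mixon and Peterson~\cite{MP}.
Their Problem~10 asks for a fast algorithm that approximates a member of $C_{n,k}$ from a sample, and their Problem~7 asks for one that minimizes empirical risk over $C_{n,k}$ up to a constant factor.
On noiseless data, either algorithm would return a member of $C_{n,k}$ with small empirical risk.
By their bound on the VC dimension, $O(nk)$ examples would make it an efficient learner.

The hard functions lie in $B_{n,k}$, where taking the sign discards nothing.
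So the theorem also rules out a $\poly(n,k)$-time sparse Walsh--Hadamard transform from independent uniform samples, even when the spectrum is exactly sparse and the measurements are exact.

\section{Application to juntas and pseudorandom functions}

Proposition~\ref{prop.convert} works for every secret and leaves the secret unchanged, so it preserves sparsity.
For secrets of weight $t$ and any fixed noise rate, the best known algorithms take time $n^{\Theta(t)}$~\cite{Valiant}.
A fast learner for juntas would make the exponent independent of $t$:

\begin{theorem}
\label{thm.junta}
Suppose there is a $\poly(n)$-time learner for the functions on $\Z^n$ that depend on at most $\log_2n$ variables.
Then there is a constant $C$ with the following property.
For every $t$, there is a constant $\eta>0$ such that $\LPN_\eta$ with secrets of weight $\leq t$ can be solved in time $O(n^C)$.
The same conclusion follows from a polynomial-time learner for decision trees or for DNF formulas.
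\end{theorem}

\begin{proof}
Take $\epsilon=1/8$.
For large $n$, let $N=N_j$ be maximal with $(t+1)N\leq\log_2n$, so that $N\geq\log_2n/(2K(t+1))$.
If $|s|\leq t$, then $f_s$ depends on at most $\log_2n$ of its $N(n+1)\leq n^2$ variables.
The learner takes time $n^{C_1}$ on this function, with $C_1$ independent of $t$.
Choose a constant $\eta\leq c$ such that $\eta^{cN}\leq n^{-C_1-1}$.
Each draw from the simulator takes time $O(n^{C_0})$, and all labels are correct except with probability $1/n$.
We now recover $s$ as in the proof of Theorem~\ref{thm.main}.
For the last sentence, a function of $\log_2n$ variables has a decision tree with at most $n$ leaves and a DNF with at most $n$ terms.
\end{proof}

So far, $\eta$ has depended on the exponent in the learner's running time.
Proposition~\ref{prop.tight} shows that simulators cannot avoid this for $B_{n,k}$.
For $C_{n,k}$, one absolute noise rate suffices, because $g_j$ is the sign of a polynomial with far fewer than $2^{N_j}$ terms.
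The proof uses Newman's rational approximation~\cite{Newman}, in the manner of Beigel, Reingold and Spielman~\cite{BRS}.

\begin{proposition}
\label{prop.majority}
The function $g_j$ is a majority of $2^{O(\log^4N)}$ signed parities, where $N=N_j$.
\end{proposition}

\begin{proof}
For a string $v$ of length $r\leq N$, put $L:=\sum_l(-1)^{v_l}$ and $u:=2(L^2-\lceil36\sigma^2r^2\rceil)+1$.
This odd integer is positive exactly when $v$ is tilted, and $|u|\leq2^\nu$ for some $\nu=O(\log N)$.
Let
\[
P(u):=\prod_{i=1}^\nu(2^i+u)^{2j}>0.
\]
If $u>0$, then $|2^i-u|\leq2^i+u$ for every $i$, and $|2^i-u|\leq(2^i+u)/3$ for an $i$ with $u\leq2^i\leq2u$.
Hence $P(-u)\leq9^{-j}P(u)$.
It follows that $P(u)/(P(u)+P(-u))$ is always within $9^{-j}$ of $1_{\{v\text{ tilted}\}}$.

Substitute these approximations into \eqref{eq.g}.
The argument of the sign is an odd integer, and it changes by at most $2^{j+2}9^{-j}<1$.
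Clearing the $2j$ positive denominators gives an integer polynomial with sign $g_j$.
Its degree is $O(j^2\nu)=O(\log^3N)$, and the absolute values of its coefficients sum to $N^{O(\log^3N)}$.
Repeat each signed monomial according to its coefficient.
\end{proof}

A family $\{f_s\}$ is a \textbf{weak pseudorandom function} if, for uniform $s$, polynomial-size circuits have negligible advantage in distinguishing uniform examples of $f_s$ from uniform inputs with independent uniform labels.

\begin{theorem}
\label{thm.prf}
There is an absolute constant $\eta_0>0$ with the following property.
Suppose polynomial-size circuits have negligible advantage in distinguishing $\LPN_{\eta_0}$ samples with a uniform secret from uniform strings.
Then there is a weak pseudorandom function that is a majority of $2^{O((\log\log n)^4)}$ signed parities.
The same function is computed by a depth-three AND/OR circuit of size $n^{o(1)}$ applied to parities.
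\end{theorem}

\begin{proof}
Take $\epsilon=1/8$, a rational $\eta_0\leq c$, and $N=N_j=\Theta(\log^{3/2}n)$.
The error $\delta=\eta_0^{cN}$ is negligible.
Apply the conversion of Proposition~\ref{prop.convert} to produce $\ell=\poly(n)$ examples.
Starting from LPN samples, the result is within total variation distance $\ell\delta$ of true examples of $f_s$.
Starting from uniform strings, each $Y$ is uniform and independent of its label.
Since $g_j$ is balanced, each label is within $\delta$ of uniform.
A distinguisher for $f_s$ thus gives one for LPN, with a loss of at most $2\ell\delta$ in advantage.
By averaging, we may fix the $\ell$ draws from the simulator and wire them into the circuit, which then has polynomial size.

Proposition~\ref{prop.majority} gives the majority representation.
For the circuit, cut $z_0$ and the strings $v_i^\pm$ into $O(\sqrt N)$ pieces of length $\leq\sqrt N$.
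The weights of these pieces determine $g_j$.
Take an OR over the accepting lists of weights, and verify each list with a CNF.
The size is $2^{O(\sqrt N\log N)}=n^{o(1)}$.
\end{proof}

In particular, this bases a weak pseudorandom function in $\mathsf{AC}^0\circ\mathsf{MOD}_2$, the class studied in~\cite{ABGKR,BCGIKS}, on constant-noise LPN.
Under the same assumption, no polynomial-time algorithm predicts these members of $C_{n,k}$ noticeably better than chance from random examples, although Jackson's algorithm~\cite{Jackson} learns them from queries.

\section{Conclusion and open problems}

A concentrated spectrum keeps the training set small, but under the LPN assumption it does not make training fast.
This remains so when the spectrum is exactly sparse and nearly all of its mass sits on one coefficient.
In that case, the hardness of learning is equivalent to the LPN assumption.

For the whole of $B_{n,k}$, we have not proved an equivalence.
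An efficient learner solves LPN at some small constant rate, whereas the reduction of Feldman et al.~\cite{FGKP} in the other direction uses rates near $1/2$.
By Proposition~\ref{prop.tight}, closing this gap requires more than a better simulator.

\begin{problem}
Does an efficient learner for $B_{n,k}$ solve $\LPN_\eta$ in polynomial time for every $\eta<1/2$?
\end{problem}

We made no attempt to optimize the constants in Section~3, and the resulting $\eta_0$ is very small.
It is not clear whether there is a true threshold below $1/2$.

\begin{problem}
For which $\eta$ are there balanced functions on $N$ bits with $(\eta,2^{-\Omega(N)})$-simulators?
\end{problem}

Finally, all of our hard functions become easy when the learner chooses its inputs.
Jackson's algorithm depends on the size of the integer coefficients, however, and $C_{n,k}$ places no bound on them.

\begin{problem}
Can $C_{n,k}$ be learned to risk $\epsilon$ under the uniform distribution in $\poly(n,k,1/\epsilon)$ time using membership queries?
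\end{problem}

\end{document}
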